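# From $k$ Points to $2^{k-1}$: Tight Lower Bounds for Closed-Form Rate-Monotonic Tests with Period-Dependent Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathbf{k^2U}$ framework tests the task with the $k$-th highest priority in two stages. The periods are condensed into $2(k-1)$ real coefficients, and a closed form combines these coefficients with the utilizations. We determine how large such an interface has to be. We allow the coefficients to be arbitrary functions of the periods. The closed form may be any finite formula with arithmetic, exponentials, logarithms, comparisons and real quantifiers, but it may not round.

For implicit-deadline tasks under uniprocessor rate-monotonic scheduling, an exact test for the $k$-th task needs precisely $2^{k-1}+k-2$ coefficients. An exact test for a whole system of $n$ tasks needs precisely $2^n-2$. With fewer coefficients, a test is inexact on log-uniform random periods with probability tending to one as the range of periods grows. In the same limit we obtain the trade-off between the number of coefficients and the additive error. We also give explicit periods for which time-demand analysis needs $2^{k-1}$ testing points. If a higher-priority deadline exceeds its period by any fixed factor, no finite number of coefficients gives an exact test, even for three tasks.

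## 1 Introduction

Designers of real-time systems often fix the periods first and then try many assignments of execution times. They therefore want tests that process the periods once and leave a short formula in the utilizations. The reference for such tests is the time-demand analysis (TDA) of [9]. Under preemptive rate-monotonic (RM) scheduling on one processor, an implicit-deadline task $\tau_k$ is schedulable if and only if
$$
\exists t\in(0,T_k]:\quad C_k+\sum_{i<k}\left\lceil \frac t{T_i}\right\rceil C_i\le t. \tag{1}
$$
Here $C_i$ and $T_i$ are the execution time and the period of $\tau_i$, and we write $U_i=C_i/T_i$.

The $\mathbf{k^2U}$ framework of Chen, Huang and Liu [3] keeps only $k$ values of $t$ and summarizes them by coefficients $\alpha_i,\beta_i$. Its strongest test [3, Lemma 4], with last testing point $T_k$, is
$$
U_k\le 1-\sum_{i=1}^{k-1}\frac{U_i(\alpha_i+\beta_i)}{\prod_{j=i}^{k-1}(\beta_jU_j+1)}. \tag{2}
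$$
The periods enter (2) only through the coefficients and the indexing of the tasks. One can try to improve the test with more points, better coefficients, or a better formula. This paper shows how far these three changes can go together.

A system has only $k-1$ independent period ratios, so one might expect $O(k)$ coefficients to be enough. In fact exponentially many are needed. Repeated rounding of the periods produces exponentially many remainders that behave like independent numbers, and each of them can be read off the boundary of the schedulable region.

**Related Work.** Test (2) extends the bound of Liu and Layland [10] and the hyperbolic bound [2]. Rules for deriving its coefficients are given in [4].

The closest results to ours are upper bounds. Manabe and Aoyagi [12] showed that $2^{k-1}$ testing points suffice in (1). Bini and Buttazzo [1] turned the same points into a recursive test, the hyperplanes exact test (HET). Zeng and Di Natale [16] found that many of these points are redundant in experiments. We know of no earlier proof that all of them can be necessary, and of no lower bound on the number of coefficients.

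Two of our tools come from other fields. The use of o-minimal geometry to limit formulas with real parameters is familiar from learning theory [11]. The equidistribution of expressions with nested floors is a known theme in number theory [7]. We prove the version that we need from Weyl's criterion.

**Contributions.** We consider tests that apply a closed form without rounding to the utilizations and to $p$ real coefficients chosen from the periods (Definition 1). Items 1–3 concern implicit deadlines and uniprocessor RM.

1. A test for $\tau_k$ that is exact for all periods exists if and only if $p\ge 2^{k-1}+k-2$. For a system of $n$ tasks the threshold is $2^n-2$. In particular, for $k\ge3$, no choice of $\alpha_i,\beta_i$ and no closed form in place of (2) is exact (Corollary 1, Theorem 2).
2. For log-uniform periods of growing range, finding the largest schedulable $C_k$ up to an error $o(T_{k-r})$ takes precisely $2^r+r-1$ coefficients (Theorem 1). In the worst case, a sufficient test with fewer than $2^{k-2}+k-3$ coefficients does not approximate this value within any factor (Corollary 2).
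3. There are explicit periods with $T_k/T_1<k4^{k-1}$ for which every exact set of testing points contains all $2^{k-1}$ points of [1, 12] (Theorem 3).
4. For three tasks under uniprocessor RM with $D_2=(1+\varepsilon)T_2$, no finite $p$ gives an exact test (Theorem 4).
5. Reproducing the multiprocessor time-demand conditions of [3] for sporadic, DAG and self-suspending tasks also takes precisely $2^{k-1}+k-2$ coefficients (Theorem 5).

**Comparison to NP-hardness:** Deciding RM schedulability is NP-hard [5]. This does not bound the number of coefficients, since we limit neither the time spent on the periods nor the length of the formula. Our bounds need no complexity assumption. On the other hand, they do not bound running time in terms of input length, and they do not cover algorithms that round quantities depending on the execution times. They measure error in $C_k$, and are therefore compatible with approximation schemes for processor speed [6].

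## 2 Task and Scheduling Models

We consider independent sporadic tasks $\tau_1,\dots,\tau_n$ with positive real parameters and $T_1\le\dots\le T_n$. A smaller index means a higher priority, and scheduling is preemptive. The relative deadline is $D_i=T_i$, except in Sec. 5.2. There is one processor, except in Sec. 6. We put $T_0=0$ and assume $k,n\ge2$.

Define
$$
I_i(b)=\max_{0\le t\le b}\Big(t-\sum_{l\le i}\Big\lceil\frac t{T_l}\Big\rceil C_l\Big). \tag{3}
$$
This is the standard expression for the idle time in $[0,b]$ when $\tau_1,\dots,\tau_i$ release jobs periodically from time $0$. By (1), $\tau_k$ is schedulable if and only if $C_k\le I_{k-1}(T_k)$.

For given periods, we call $(U_1,\dots,U_{k-1})$ *viable* if $\tau_1,\dots,\tau_{k-1}$ are schedulable and $I_{k-1}(T_k)>0$.

*Log-uniform periods with range $\Lambda$* are $T_i=e^{\Lambda\xi_i}$, where $\xi_1<\dots<\xi_n$ are $n$ independent uniform samples from $[0,1]$ in sorted order. All probabilities refer to this distribution, with the number of tasks fixed. Outer probability is used if an event is not measurable.

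## 3 Analysis Flow

A *closed form* is a finite formula built from real variables, real constants, $+$, $\times$, $\exp$, $=$, $<$, Boolean connectives, and quantifiers over the reals. Division, roots, logarithms, maxima, infima and optimal values of linear programs can all be expressed in this way. A set or function described by a closed form is called *definable*.

**Definition 1.** A *$p$-coefficient test for $\tau_k$* consists of a finite set $K$ of integer labels, a closed form $\Phi$, and an arbitrary map
$$T=(T_1,\dots,T_k)\mapsto c(T)\in K\times\mathbb R^p .$$
It accepts if $\Phi(c(T),U_1,\dots,U_k)$ holds. On inputs whose higher-priority tasks are schedulable, a *sufficient* test accepts only if $\tau_k$ is schedulable, and an *exact* test accepts if and only if $\tau_k$ is schedulable.

Both $K$ and $\Phi$ may depend on $k$ in any way. The label can specify an ordering of the tasks or select one of finitely many formulas. Thus (2) is a $2(k-1)$-coefficient test.

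For $U=(U_1,\dots,U_{k-1})$, the utilization at which the test starts to reject is the definable function
$$g(c,U)=\inf\big(\{x>0:\Phi(c,U,x)\text{ is false}\}\cup\{1\}\big).$$
The *error* of the test is
$$\operatorname{err}(T)=\sup_{U\text{ viable}}\big|T_k\,g(c(T),U)-I_{k-1}(T_k)\big|.$$
An exact test has error zero.

By Wilkie's theorem [15], the definable sets form an o-minimal structure. We use the following consequences [14, Chapters 3 and 4].

- **(D1)** Every nonempty definable $V\subseteq\mathbb R^m$ has a dimension in $\{0,\dots,m\}$, and $\dim(K\times\mathbb R^p)=p$. Passing to a definable subset or a definable image does not increase dimension. If $\dim V<m$, then $V$ has Lebesgue measure zero.
- **(D2)** If $V$ is nonempty and definable, then $\dim(\overline V\setminus V)<\dim V$, where $\dim\emptyset=-\infty$.
- **(D3)** If all sets in a definable family are countable, then their cardinalities have a common finite bound.

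The lower bounds are proved in two parts. We first show that the answers of an accurate test reveal all the testing points of [1, 12]. We then show that the vector of these points is unlikely to lie near any definable set of lower dimension.

## 4 The Lower-Bound Framework

**Example 1.** Let $T=(3,8,20)$, $C_1=1.5$ and $C_2=3$. The points used by $\mathbf{k^2U}$ for $\tau_3$ are $16$, $18$ and $20$, and they admit $C_3\le1$. Rounding $20$ down to a multiple of $8$, and then to a multiple of $3$, gives the point $15$. This point admits $C_3=1.5$.

We now name all points obtained by such repeated rounding.

**Definition 2.** Put $t_{\{i\}}=T_i$. For $X\subseteq\{1,\dots,n\}$ with $|X|\ge2$, let $i=\min X$ and $X^-=X\setminus\{i\}$, and put
$$
t_X=\Big\lfloor\frac{t_{X^-}}{T_i}\Big\rfloor T_i,\qquad \theta_X=\frac{t_{X^-}-t_X}{T_i}\in[0,1).
$$
The $2^n-n-1$ numbers $\theta_X$ are the *residues*. The *points of $\tau_k$* are the $2^{k-1}$ numbers $t_X$ with $\max X=k$.

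Write $X_{>i}=\{l\in X:l>i\}$, and define $X_{\ge i}$ similarly. For $\max X=k$, let
$$
L_X(U)=t_X-\sum_{i<k}\big(t_{X_{>i}\cup\{i\}}+\mathbf 1[i\notin X]\,T_i\big)U_i. \tag{4}
$$

The first lemma is the known upper bound. We include its proof because we need the recursion.

**Lemma 1** ([1, 12]). *If $\tau_1,\dots,\tau_{k-1}$ are schedulable, then $I_{k-1}(T_k)=\max_{\max X=k}L_X(U)$. Moreover, the maximum defining $I_{k-1}(T_k)$ in (3) is attained at a point of $\tau_k$.*

**Proof.** Let $\max Y=k$ and $i<\min Y$, and put $t=t_Y$ and $t'=t_{Y\cup\{i\}}$. All jobs of $\tau_i$ released before $t'$ finish by $t'$, and their total execution time is $t'U_i$. The job released at $t'$ executes for $\min\{C_i,\,I_{i-1}(t)-I_{i-1}(t')\}$ in $[t',t]$. Hence
$$
I_i(t)=\max\big\{I_{i-1}(t')-t'U_i,\;\; I_{i-1}(t)-(t'+T_i)U_i\big\}. \tag{5}
$$
Unfold (5) for $i=k-1,\dots,1$, and use $I_0(t)=t$. Taking the first term exactly when $i\in X$ yields $L_X(U)$.

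The factor multiplying $U_i$ in the sum in (4) is a multiple of $T_i$ and is at least $t_X$. Therefore
$$L_X(U)\le t_X-\sum_{i<k}\lceil t_X/T_i\rceil C_i\le I_{k-1}(T_k),$$
which gives the second claim. ∎

Let $0<\delta<\gamma\le1-\delta$. We call $T=(T_1,\dots,T_n)$ *$(\delta,\gamma)$-regular* if all residues lie in $(\delta,\gamma)$ and $T_i>(3/\delta)^nT_{i-1}$ for all $i$. For regular periods, a fixed list of utilization vectors reveals every point.

**Lemma 2.** *Fix $k\le n$, $\delta$ and $\gamma$. There are a finite set $P\subset(0,2\gamma)^{k-1}$ of rational vectors and a linear map $A$ with the following properties. For every $(\delta,\gamma)$-regular $T$, all vectors in $P$ are viable, and $A$ maps the values of $I_{k-1}(T_k)/T_k$ on $P$ to the numbers*
$$T_i/T_k\quad(i<k),\qquad t_X/T_k\quad(\max X=k).$$

**Proof.** There are three steps.

**[Step 1:]** *An open set for each point.* Put $q_i=1-\sum_{l<i}U_l$ and $\rho_i=U_i/q_i$, so that $q_i=\prod_{l<i}(1-\rho_l)$. The map $U\mapsto\rho$ is a homeomorphism from $\{U>0:\sum_iU_i<1\}$ onto $(0,1)^{k-1}$. For $\max X=k$, let $O_X$ be the set of $U$ such that, for all $i<k$,
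$$
\rho_i\in\big(\gamma+\tfrac\delta3,\gamma+\tfrac{2\delta}3\big)\ \text{ if } i\in X,\qquad \rho_i\in\big(0,\tfrac\delta2\big)\ \text{ if } i\notin X .
$$
This set is nonempty, open, and independent of $T$. On $O_X$ we have $U_i\le\rho_i<2\gamma$ and $1-\rho_i>\delta/3$. Thus $q_i\ge(\delta/3)^{i-1}$, and regularity gives
$$
\tfrac\delta3\,q_iT_i>T_{i-1}\qquad(i\le k). \tag{6}
$$

**[Step 2:]** *On $O_X$ we have $I_{k-1}(T_k)=L_X(U)$.* Since $\sum_{l<i}C_l\le T_{i-1}$, (3) implies
$$
q_it-T_{i-1}\le I_{i-1}(t)\le q_it. \tag{7}
$$
By (6) and (7), for $i<k$,
$$I_{i-1}(T_i)-C_i\ge(1-\rho_i)q_iT_i-T_{i-1}>0.$$
Similarly, $I_{k-1}(T_k)\ge q_kT_k-T_{k-1}>0$. So $U$ is viable.

Now apply (5) with $Y=X_{>i}$, and let $\theta=\theta_{Y\cup\{i\}}$. The first term minus the second is
$$C_i-\big(I_{i-1}(t)-I_{i-1}(t')\big).$$
By (7), this differs from $(\rho_i-\theta)q_iT_i$ by at most $T_{i-1}$. We have $\rho_i-\theta>\delta/3$ if $i\in X$, and $\rho_i-\theta<-\delta/3$ otherwise. By (6), the first term is the larger one exactly when $i\in X$. The recursion therefore evaluates to $L_X(U)$.

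**[Step 3:]** *Interpolation.* Choose $k$ affinely independent rational vectors in each $O_X$, and let $P$ contain all of them. The coefficients of the affine function $L_X/T_k$ are fixed linear combinations of its values at these $k$ vectors. Its constant term is $t_X/T_k$. For $X=\{k\}$, the coefficient of $U_i$ is $-(t_{\{i,k\}}+T_i)/T_k$, which then yields $T_i/T_k$. ∎

Next we show that the residues become independent, although they are functions of only $n$ numbers. The proof is in the Appendix.

**Lemma 3.** *As $\Lambda\to\infty$, the pair $(\xi,\theta)$ converges in distribution to $(\xi,\theta^*)$, where $\theta^*$ is uniform on $[0,1]^{2^n-n-1}$ and independent of $\xi$.*

The ratios of consecutive periods tend to infinity in probability. Hence Lemma 3 gives
$$
\Pr[T\text{ is }(\delta,\gamma)\text{-regular}]\to(\gamma-\delta)^{2^n-n-1}. \tag{8}
$$

Let $\mathcal X$ be a family of at least two nonempty subsets of $\{1,\dots,n\}$, with $\{n\}\notin\mathcal X$. We call it *closed* if every $X\in\mathcal X$ with $|X|\ge2$ satisfies $\{\min X\}\in\mathcal X$ and $X^-\in\mathcal X\cup\{\{n\}\}$. Put
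$$v(T)=(t_X/T_n)_{X\in\mathcal X}.$$
Distances are taken in the maximum norm.

**Lemma 4.** *Let $\mathcal X$ be closed, and let $j$ be the smallest index occurring in it. If $V\subseteq\mathbb R^{\mathcal X}$ is definable and $\dim V<|\mathcal X|$, then*
$$
\lim_{\eta\to0}\ \limsup_{\Lambda\to\infty}\ \Pr\big[\operatorname{dist}(v(T),V)<\eta T_j/T_n\big]=0 .
$$

**Proof.** Let $m=|\mathcal X|$.

**[Step 1:]** *A change of coordinates.* Let $\Omega$ be the set of $w\in\mathbb R^{\mathcal X}$ whose singleton coordinates are positive and which satisfy $w_{\{j\}}<1$. Put $w_{\{n\}}=1$ and $\ell_i=-\ln w_{\{i\}}$. Define $\kappa:\Omega\to(0,\infty)\times\mathbb R^{m-1}$ by
$$
\kappa(w)=\left(\frac1{\ell_j},\ \Big(\frac{\ell_i}{\ell_j}\Big)_{\{i\}\in\mathcal X,\ i\ne j},\ \Big(\frac{w_{X^-}-w_X}{w_{\{\min X\}}}\Big)_{X\in\mathcal X,\ |X|\ge2}\right).
$$
This map is definable. At $w=v(T)$ its three blocks are
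$$\frac1{\Lambda(\xi_n-\xi_j)},\qquad \Big(\frac{\xi_n-\xi_i}{\xi_n-\xi_j}\Big)_i,\qquad (\theta_X)_X .$$
By Lemma 3, $\kappa(v(T))$ converges in distribution to a law $\nu$ on the hyperplane $H=\{0\}\times\mathbb R^{m-1}$, and $\nu$ has a density on $H$.

**[Step 2:]** *The limit law gives no mass to the image of $V$.* Let $F$ be the closure of $\kappa(V\cap\Omega)$. The set $\kappa(V\cap\Omega)$ has dimension at most $m-1$ and does not meet $H$. By (D2), $\dim(F\cap H)\le m-2$. By (D1), $\nu(F)=0$.

**[Step 3:]** *Small errors stay small.* Let $\eta\le1/2$, and assume $\ln(T_n/T_j)\ge2$, which has probability tending to one. Suppose that $w\in V$ is within $\eta T_j/T_n$ of $v(T)$.

Each singleton coordinate of $w$ has relative error at most $\eta$. So each $\ell_i$ has absolute error at most $2\eta$. In particular, $\ell_j(w)\ge1$ and $w\in\Omega$. The errors in the three blocks of $\kappa$ are at most $\eta$, $4\eta$ and $3\eta/(1-\eta)\le6\eta$, respectively.

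Thus $\kappa(v(T))$ lies in the closed $6\eta$-neighborhood of $F$. By the portmanteau theorem, the limit superior in the statement is at most the $\nu$-measure of this neighborhood. That measure tends to $\nu(F)=0$ as $\eta\to0$. ∎

**Remarks and how to use the lemmas:** To prove that $|\mathcal X|$ coefficients are needed, it is enough to recover $v(T)$ from them by a definable map. The image of that map has dimension at most $p$, so Lemma 4 applies.

An unbounded range of periods is necessary. If $T_k/T_1$ is bounded in advance, each floor has finitely many possible values and can be stored in the label. The $k-1$ period ratios then suffice as coefficients. The range at which a test starts to fail thus depends on the test, and we give no numerical estimate of it.

## 5 Applications for Fixed-Priority Scheduling

### 5.1 Implicit-Deadline Systems

The main theorem states how many coefficients are needed at each scale of accuracy.

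**Theorem 1.** *Let $1\le r\le k-1$, and let $T_1,\dots,T_k$ be log-uniform with range $\Lambda$.*

*(a) There is a sufficient test for $\tau_k$ with $2^r+r-1$ coefficients such that $\operatorname{err}(T)/T_{k-r}\to0$ in probability as $\Lambda\to\infty$. For $r=k-1$, it is exact for all periods.*

*(b) Every test for $\tau_k$ with fewer than $2^r+r-1$ coefficients, sufficient or not, satisfies*
$$\lim_{\eta\to0}\ \limsup_{\Lambda\to\infty}\ \Pr\big[\operatorname{err}(T)<\eta T_{k-r}\big]=0 .$$

**Proof.** Take $n=k$ and $j=k-r$. The family
$$\mathcal X=\{\{i\}:j\le i<k\}\ \cup\ \{X:\{k\}\subsetneq X\subseteq\{j,\dots,k\}\}$$
is closed and has $2^r+r-1$ members.

(a) Assume that the higher-priority tasks are schedulable. Let $q=1-\sum_{i<j}U_i$, which is positive, and let
$$G=\max_{0\le t\le T_k}\Big(qt-\sum_{i=j}^{k-1}\Big\lceil\frac t{T_i}\Big\rceil C_i\Big).$$
As in (7), we have $G-T_{j-1}\le I_{k-1}(T_k)\le G$.

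By (1), the tasks $\tau_j,\dots,\tau_{k-1}$ with execution times $C_i/q$ are schedulable on their own. Lemma 1, applied to them, expresses $G/T_k$ as a definable function of $U$ and $v(T)$. For any $\Delta\ge T_{j-1}$, the test $C_k\le G-\Delta$ is sufficient and has error at most $\Delta$.

If $j=1$, take $\Delta=0$, which gives an exact test. Otherwise, take
$$\Delta=\frac{T_j}{1+\ln(T_k/T_j)}$$
when this is at least $T_{j-1}$, and $\Delta=T_j$ when it is not. The label records the case, so no further coefficient is needed. The ratio $T_j/T_{j-1}$ grows exponentially in $\Lambda$, while $\ln(T_k/T_j)$ grows linearly. Hence $\Delta/T_j\to0$ in probability.

(b) Fix $\delta<1/2$ and $\gamma=1-\delta$. Take $P$ and $A$ from Lemma 2, and keep only the outputs of $A$ indexed by $\mathcal X$. The set
$$V=\big\{A\big((g(c,U))_{U\in P}\big):c\in K\times\mathbb R^p\big\}$$
is definable, and $\dim V\le p<|\mathcal X|$. If $T$ is regular and $\operatorname{err}(T)<\eta T_j$, then Lemma 2 gives
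$$\operatorname{dist}(v(T),V)<\|A\|\,\eta\,T_j/T_k .$$
By Lemma 4 and (8), the double limit in (b) is at most $1-(1-2\delta)^{2^k-k-1}$. Now let $\delta\to0$. ∎

The error does not depend on using irrational parameters. The regular $T$ with $\operatorname{dist}(v(T),V)>\|A\|\eta T_j/T_k$ form an open set that is invariant under scaling, and this set is nonempty for small $\eta$. It therefore contains integer periods for which every vector of $P$ gives integer execution times.

**Corollary 1.** *A $p$-coefficient test for $\tau_k$ that is exact for all periods exists if and only if $p\ge2^{k-1}+k-2$. For smaller $p$, the probability that a given test is exact at log-uniform periods tends to zero as $\Lambda\to\infty$.*

**Proof.** Take $r=k-1$ in Theorem 1. ∎

The interface of (2) has $2(k-1)$ coefficients, which is below this threshold for every $k\ge3$. Theorem 1(b) applies to it as soon as $2^r+r-1>2(k-1)$. An interface of this size can therefore resolve only the time scales of the $O(\log k)$ longest higher-priority periods.

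Corollary 1 also shows that the size of HET is optimal up to a constant factor, in the following sense. Suppose that each period vector is compiled into its own exact circuit with at most $s$ gates. The gates have fan-in at most two and compute arithmetic operations, maxima, comparisons, exponentials or logarithms. Arbitrary real constants are allowed. Such circuits have finitely many shapes and at most $2s$ constants, so they form a $2s$-coefficient test. Hence $s\ge2^{k-2}$, while (5) gives circuits with $O(2^k)$ gates.

Asking only for a multiplicative approximation of the largest schedulable $C_k$ saves at most about half of the coefficients.

**Corollary 2.** *Let $k\ge3$, and consider a sufficient test for $\tau_k$ with fewer than $2^{k-2}+k-3$ coefficients. There are periods and a viable $(U_1,\dots,U_{k-1})$ for which the test accepts no $C_k>0$.*

**Proof.** Suppose not. We build a test for $\tau_{k-1}$ that uses the coefficients of the period vector with $T_k=T_{k-1}$. It accepts $(U_1,\dots,U_{k-1})$ if the given test accepts these utilizations together with some $U_k>0$. This condition is a closed form.

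Let $(U_1,\dots,U_{k-2})$ be viable, and put $\sigma=I_{k-2}(T_{k-1})$. For $0<C_{k-1}\le\sigma$, task $\tau_{k-1}$ is schedulable and $I_{k-1}(T_k)=\sigma-C_{k-1}$. By our supposition, the new test accepts when $C_{k-1}<\sigma$. By sufficiency, it rejects when $C_{k-1}=\sigma$. Its error is therefore zero, which contradicts Theorem 1(b) for $\tau_{k-1}$ with $r=k-2$. ∎

A test for a whole system might hope to share coefficients between tasks. A *$p$-coefficient system test* is defined as in Definition 1, with inputs $U_1,\dots,U_n$. It is *exact at $T$* if it accepts precisely those positive utilization vectors for which all $n$ tasks are schedulable.

**Theorem 2.** *A $p$-coefficient system test for $n$ tasks that is exact for all periods exists if and only if $p\ge2^n-2$. For smaller $p$, the probability that a given system test is exact at log-uniform periods tends to zero as $\Lambda\to\infty$.*

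**Proof.** Let $\mathcal X$ contain all nonempty subsets of $\{1,\dots,n\}$ except $\{n\}$. By Lemma 1 and induction on $k$, the system is schedulable if and only if $U_1\le1$ and
$$T_kU_k\le\max_{\max X=k}L_X(U_1,\dots,U_{k-1})\qquad(k=2,\dots,n).$$
After division by $T_n$, this uses only the $2^n-2$ coefficients $v(T)$.

For the converse, define $g_k(c,U_1,\dots,U_{k-1})$ in the same way as $g$, using the closed form
$$\exists\,U_{k+1},\dots,U_n>0:\ \Phi(c,U_1,\dots,U_n).$$
Suppose that the test is exact at $T$ and that $(U_1,\dots,U_{k-1})$ is viable. If $C_k>I_{k-1}(T_k)$, no extension is schedulable. If $C_k<I_{k-1}(T_k)$, then (1) holds strictly at some $t\le T_k$. All lower-priority tasks pass TDA at the same $t$ when their execution times are small enough. Hence $g_k=I_{k-1}(T_k)/T_k$ at $c=c(T)$.

If $T$ is also $(\delta,1-\delta)$-regular, Lemma 2 recovers each $t_X/T_k$ with $\max X=k$ from $g_k$. It also recovers each $T_k/T_n$ from $g_n$. Multiplying these numbers expresses $v(T)$ as a fixed definable function of $c(T)$. The image of this function has dimension at most $p$. For $p<2^n-2$, Lemma 4 and (8), with $\delta\to0$, give the claim. ∎

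For tests that only evaluate (1) at preselected points, an explicit example with a single-exponential range is available. The construction is in the Appendix.

**Theorem 3.** *For every $k\ge2$ there are rational periods with $T_k/T_1<k4^{k-1}$ for which the $2^{k-1}$ points of $\tau_k$ are distinct and have the following property. For each point, there are execution times such that all $k$ tasks are schedulable and this point is the only $t$ satisfying (1).*

For these periods, any set of testing points that gives an exact test contains the entire set of [1, 12].

### 5.2 Arbitrary-Deadline Systems

Lemma 1 uses the fact that each higher-priority job finishes by the next release of its task. Any relaxation of this assumption removes the finite bound.

**Theorem 4.** *Fix $\varepsilon>0$, and consider three tasks under RM with $D_1=T_1$, $D_2=(1+\varepsilon)T_2$ and $D_3=T_3$. For every finite $p$, no $p$-coefficient test for $\tau_3$ is exact for all periods.*

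**Proof.** Let $T_1=1$ and $T_2=\omega>\max\{1,1/\varepsilon\}$. Let $W$ be the open triangle given by $U_1,U_2>0$ and $U_1+U_2<1$.

**[Step 1:]** *An exact test allows only boundedly many pieces.* Both higher-priority tasks are schedulable on $W$. To see this for $\tau_2$, use the busy-window analysis of [8]. The $h$-th job of $\tau_2$ in the busy window finishes by $t=\lceil h\omega\rceil$, because $hC_2+tC_1\le t$. Its response time is thus less than $\omega+1\le D_2$.

TDA remains exact for $\tau_3$. So an exact test satisfies $g(c(T),\cdot)=I_2(T_3)/T_3$ on $W$.

Call an affine function a *piece* of $g(c,\cdot)$ if the two agree on some open rectangle in $W$. For each $c$ there are countably many pieces, since each is determined by a rational rectangle. The sets of pieces form a definable family. By (D3), some $N$ bounds their cardinality for all $c$.

**[Step 2:]** *A formula for the idle time.* For $z\in\mathbb Z_{\ge0}^2$, put
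$$y_z=\max\{0,\ z_1-\tfrac12,\ (z_2-\tfrac12)\omega\},\qquad G_z(U)=z_1U_1+z_2\omega U_2-y_z .$$
Suppose that $T_3=a+\frac12=(b+\frac12)\omega$ with positive integers $a,b$. The releases of $\tau_i$ then precede $T_3$ by $\frac12T_i,\frac32T_i,\dots$. Thus $y_z$ is the shortest distance one must go back from $T_3$ to include $z_i$ releases of each $\tau_i$. By (3),
$$
I_2(T_3)=T_3-(a+1)C_1-(b+1)C_2+\max_{z:\,y_z\le T_3}G_z(U). \tag{9}
$$
For every $\omega$, we have $G_0=0$ and
$$G_z(U)\le\tfrac{1+\omega}2-(1-U_1-U_2)y_z .$$
Hence, near any $(\omega,U)$ with $U\in W$, only finitely many $z$ can maximize $G_z$.

**[Step 3:]** *The number of pieces is unbounded.* Fix an irrational $\omega$. Let $Z$ be the set of $z$ that are the unique maximizer of $G_z(U)$ over $\mathbb Z^2_{\ge0}$ for some $U\in W$. The $G_z$ are distinct affine functions, so the points with a unique maximizer are dense in $W$.

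If $Z$ were finite, continuity would give $G_z\le\max_{z'\in Z}G_{z'}$ on $\overline W$ for every $z$. The supremum of $G_z(\frac12,\frac12)$ would then be attained. However, for $z\ne0$,
$$G_z(\tfrac12,\tfrac12)=\tfrac{1+\omega}4-\tfrac12\big|(z_1-\tfrac12)-(z_2-\tfrac12)\omega\big| .$$
The absolute value is never zero. Its infimum is zero, because the positive multiples of $\omega$ are dense modulo one. So the supremum is not attained, and $Z$ is infinite.

Choose $N+1$ elements of $Z$. By the local finiteness in Step 2, each remains the unique maximizer on an open subset of $W$ after a small change of $\omega$. Replace $\omega$ by a sufficiently close fraction $(2a+1)/(2b+1)$, with $a$ so large that $T_3=a+\frac12$ exceeds $\omega$ and all the chosen $y_z$. By (9), $I_2(T_3)/T_3$ has at least $N+1$ pieces. This contradicts Step 1. ∎

## 6 Application for Multiprocessor Scheduling

For global RM on $M$ processors with implicit deadlines, [3, Lemmas 5–7] starts from the sufficient condition
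$$
\exists t\in(0,T_k]:\quad E_k+\frac1M\sum_{i<k}\Big(\Big\lceil\frac t{T_i}\Big\rceil+1\Big)C_i\le t. \tag{10}
$$
The term $E_k$ depends on the task model.

| Task model | $E_k$ |
|---|---|
| Sequential sporadic | $C_k$ |
| DAG with critical-path length $\Psi_k$ | $\Psi_k+(C_k-\Psi_k)/M$ |
| Self-suspending with suspension time $S_k$ | $C_k+S_k$ |

In this section the closed form may also read the ratios $\Psi_i/T_i$ or $S_i/T_i$. A test *reproduces* (10) if it agrees with (10) whenever all higher-priority tasks satisfy their own instances of (10). This measures the loss in passing from (10) to a closed form. It says nothing about the pessimism of (10) itself.

**Theorem 5.** *Fix $M\ge1$ and any of the three task models. A $p$-coefficient test that reproduces (10) for all periods exists if and only if $p\ge2^{k-1}+k-2$.*

**Proof.** Define $I_{k-1}$ using the execution times $C_i/M$, and put $u_i=U_i/M$. Then (10) is equivalent to
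$$
E_k\le I_{k-1}(T_k)-\sum_{i<k}T_iu_i. \tag{11}
$$
In all three models $E_i\ge C_i/M$. So higher-priority tasks that satisfy (10) are schedulable on one processor with execution times $C_i/M$. Lemma 1 now expresses (11) with the $2^{k-1}+k-2$ coefficients $v(T)$ of Theorem 1 for $r=k-1$.

For the lower bound, restrict attention to sequential tasks without suspension, so that $E_i=C_i$. Apply Lemma 2 to $u$ with $n=k$, $\delta=1/(16kM)$ and $\gamma=2\delta$. On each $O_X$ we have $U_i<1/(4k)$. For $l<i$,
$$(\lceil T_i/T_l\rceil+1)T_l\le3T_i .$$
Hence each higher-priority task satisfies (10) at $t=T_i$, and the right-hand side of (11) is positive.

For regular $T$, a test that reproduces (10) therefore satisfies
$$T_k\,g(c(T),Mu)=L_X(u)-\sum_{i<k}T_iu_i\qquad(u\in O_X).$$
The constant terms are still $t_X$. For $X=\{k\}$, the coefficient of $u_i$ is $-(t_{\{i,k\}}+2T_i)$. Interpolating as in Lemma 2 expresses $v(T)$ as a fixed definable function of $c(T)$.

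By (8), $T$ is regular with probability tending to a positive constant. If $p<2^{k-1}+k-2$, this contradicts Lemma 4. ∎

## 7 Conclusion

We have determined the cost of separating periods from utilizations in the manner of $\mathbf{k^2U}$, when the final formula may not round. For implicit-deadline uniprocessor RM, exactness takes $2^{k-1}+k-2$ coefficients for one task and $2^n-2$ for a system. For widely spread log-uniform periods, each further time scale of accuracy roughly doubles the interface. With one deadline beyond its period, no finite interface is exact.

Our coefficient bounds are asymptotic in the range of the periods. It remains open how long an exact formula must be when that range is bounded in advance.

## References

[1] E. Bini and G. C. Buttazzo. Schedulability analysis of periodic fixed priority systems. *IEEE Trans. Computers*, 53(11), 2004.

[2] E. Bini, G. C. Buttazzo, and G. M. Buttazzo. Rate monotonic analysis: the hyperbolic bound. *IEEE Trans. Computers*, 52(7), 2003.

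[3] J.-J. Chen, W.-H. Huang, and C. Liu. k2U: A general framework from k-point effective schedulability analysis to utilization-based tests. arXiv:1501.07084, 2015.

[4] J.-J. Chen, W.-H. Huang, and C. Liu. Automatic parameter derivations in k2U framework. arXiv:1605.00119, 2016.

[5] P. Ekberg and W. Yi. Fixed-priority schedulability of sporadic tasks on uniprocessors is NP-hard. In *RTSS*, 2017.

[6] N. Fisher and S. Baruah. A fully polynomial-time approximation scheme for feasibility analysis in static-priority systems with arbitrary relative deadlines. In *ECRTS*, 2005.

[7] I. J. Håland. Uniform distribution of generalized polynomials. *J. Number Theory*, 45, 1993.

[8] J. P. Lehoczky. Fixed priority scheduling of periodic task sets with arbitrary deadlines. In *RTSS*, 1990.

[9] J. P. Lehoczky, L. Sha, and Y. Ding. The rate monotonic scheduling algorithm: Exact characterization and average case behavior. In *RTSS*, 1989.

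[10] C. L. Liu and J. W. Layland. Scheduling algorithms for multiprogramming in a hard-real-time environment. *J. ACM*, 20(1), 1973.

[11] A. Macintyre and E. D. Sontag. Finiteness results for sigmoidal "neural" networks. In *STOC*, 1993.

[12] Y. Manabe and S. Aoyagi. A feasibility decision algorithm for rate monotonic and deadline monotonic scheduling. *Real-Time Systems*, 14(2), 1998.

[13] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[14] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[15] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9(4), 1996.

[16] H. Zeng and M. Di Natale. An efficient formulation of the real-time feasibility region for design optimization. *IEEE Trans. Computers*, 62(4), 2013.

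## Appendix: Proofs

**Proof of Lemma 3.** Consider boxes $J_1\times\dots\times J_n$, where $J_1<\dots<J_n$ are disjoint closed subintervals of $(0,1)$ of positive length. Every open subset of $\{0<\xi_1<\dots<\xi_n<1\}$ is a countable union of such boxes with disjoint interiors. It is therefore enough to show that $\theta$ becomes uniform when $\xi$ is conditioned on one box.

Under this conditioning, the $\xi_i$ are independent and uniform on the $J_i$. Put $\overline T_i=e^{\Lambda\max J_i}$. There is a constant $\lambda>0$ such that
$$
T_l\ge e^{\lambda\Lambda}\,\overline T_i\qquad(l>i). \tag{12}
$$
Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. By Weyl's criterion [13], a random vector $\theta$ in the unit cube becomes uniform if $\mathbb E\,\mathrm e(h\cdot\theta)\to0$ for every nonzero integer vector $h$.

We prove by downward induction on $i$ that the residues with $X\subseteq\{i,\dots,n\}$ become jointly uniform. For $i=n$ there are none. Let $i<n$, and let $h\ne0$ be indexed by these residues. If $h_X=0$ whenever $i\in X$, the induction hypothesis applies. Otherwise, put
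$$a=\sum_{\emptyset\ne Y\subseteq\{i+1,\dots,n\}}h_{Y\cup\{i\}}\,t_Y .$$
The number $a$ depends only on $T_{i+1},\dots,T_n$. Modulo one, $h\cdot\theta$ equals $a/T_i$ plus a function of $T_{i+1},\dots,T_n$.

We claim that $\Pr[|a|\ge\overline T_i]\to1$. Extend the notation by $\theta_{\{l\}}=-1$. Definition 2 then gives $t_Y=-\sum_{l\in Y}\theta_{Y_{\ge l}}T_l$, and so
$$
a=-\sum_{Z}b_Z\,\theta_Z\,T_{\min Z},\qquad b_Z=\sum_{Y:\ Y_{\ge\min Z}=Z}h_{Y\cup\{i\}} .
$$
Here $Y$ and $Z$ range over the nonempty subsets of $\{i+1,\dots,n\}$. If $Z$ has maximum cardinality subject to $h_{Z\cup\{i\}}\ne0$, then $b_Z=h_{Z\cup\{i\}}$. Hence the $b_Z$ are not all zero.

Let $j$ be the largest value of $\min Z$ among the sets with $b_Z\ne0$. By (12),
$$\frac a{T_j}=-\sum_{\min Z=j}b_Z\theta_Z+O(e^{-\lambda\Lambda}).$$
The sum is a nonzero affine function of residues covered by the induction hypothesis. Its limit distribution therefore has no mass at zero. Since $\overline T_i/T_j\le e^{-\lambda\Lambda}$, the claim follows.

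Now condition on $T_{i+1},\dots,T_n$ with $|a|\ge\overline T_i$. The substitution $w=|a|/T_i$ gives
$$
\big|\mathbb E\,\mathrm e(a/T_i)\big|=\frac1{\Lambda|J_i|}\left|\int_{w_0}^{w_1}\frac{\mathrm e(w)}{w}\,dw\right|,\qquad w_0=\frac{|a|}{\overline T_i}\ge1 .
$$
Integration by parts bounds the integral in absolute value by $1/(\pi w_0)$. Consequently,
$$|\mathbb E\,\mathrm e(h\cdot\theta)|\le\Pr[|a|<\overline T_i]+\frac1{\pi\Lambda|J_i|}\to0 .$$
This completes the induction. ∎

**Proof of Theorem 3.** Put $m=k-1$, $Q=2m4^m$ and $\mu=1/(4m)$. Choose
$$T_k=Q,\qquad T_i=\frac{2^i}{1+2^{i-1}/Q}\quad(1\le i\le m).$$
Then $Q/T_i=Q/2^i+\frac12$, where $Q/2^i$ is an integer. In particular, the periods increase with $i$, and $T_k/T_1=m4^m+\frac12<k4^{k-1}$.

**[Step 1:]** *The releases near $Q$.* The releases of $\tau_i$ before $Q$ occur at the times
$$t(y)=Q-d(y),\qquad d(y)=\frac{y}{1+2^{i-1}/Q},$$
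where $y$ is an odd multiple of $2^{i-1}$. Put $d(0)=0$ and $t(0)=Q$. Each integer $y$ with $1\le y<2^m$ belongs to exactly one task, and
$$0\le y-d(y)<\frac{4^m}{2Q}=\mu .$$
A release with index $y>2^m$ has $d(y)>2^m-\mu$. So, for $y<2^m$, the releases in $[t(y),Q)$ are exactly $t(1)>\dots>t(y)$.

If $y<2^m$ is a multiple of $2^i$, then rounding $t(y)$ down to a multiple of $T_i$ gives $t(y+2^{i-1})$. The points of $\tau_k$ are therefore the $2^m$ distinct times $t(0),\dots,t(2^m-1)$.

**[Step 2:]** *The execution times.* Let $B_i$ be the total execution time of the releases numbered $1,\dots,2^{i-1}$. Write $y=\sum_iy_i2^{i-1}$ in binary. The indices $1,\dots,y$ split into blocks, one for each $i$ with $y_i=1$. The block for $i$ has length $2^{i-1}$ and starts just after a multiple of $2^i$. It thus has the same sequence of tasks as $1,\dots,2^{i-1}$.

Hence the work released in $[t(y),Q)$ is $\sum_iy_iB_i$. Taking $y=2^{i-1}-1$ and $y=2^i-1$ gives
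$$C_i=B_i-\sum_{l<i}B_l,\qquad \sum_{l\le i}2^{i-l}C_l=\sum_{l\le i}B_l .$$

Fix a target $y^*<2^m$. Let $w_i=\mu$ if $y^*_i=1$, and $w_i=-\mu$ otherwise. Choose $B_i=2^{i-1}+w_i$, that is,
$$C_i=1+w_i-\sum_{l<i}w_l\in[\tfrac34,\tfrac54].$$
Since $T_i/T_l\le2^{i-l}$ for $l\le i$, the demand in the TDA of $\tau_i$ at time $T_i$ is at most
$$\sum_{l\le i}B_l\le2^i-\tfrac34<2^i-\mu\le T_i .$$
So every higher-priority task passes strictly, and $I_m(Q)>0$.

**[Step 3:]** *Only the target passes.* Let $s(t)=t-\sum_{i\le m}\lceil t/T_i\rceil C_i$. For $0\le y<2^m$,
$$s(t(y))-s(Q)=\sum_iy_iB_i-d(y)=\sum_iy_iw_i+\big(y-d(y)\big).$$
If $y\ne y^*$, the sum $\sum_i y_iw_i$ is at least $\mu$ below its value at $y^*$. The last term lies in $[0,\mu)$. Thus $t^*=t(y^*)$ is strictly better than every other point of $\tau_k$.

These strict inequalities, and those in Step 2, persist in a neighborhood of $(C_1,\dots,C_m)$. By Lemma 1, $t^*$ maximizes $s$ on $[0,Q]$ throughout that neighborhood.

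Take any other $t\in[0,Q]$. As a function of the execution times, $s(t^*)-s(t)$ is affine and nonnegative on the neighborhood. It is not identically zero, since its constant term is $t^*-t$. It is therefore positive at the center of the neighborhood. With $C_k=s(t^*)>0$, condition (1) holds at $t^*$ and at no other time. ∎
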